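# Frame Eigenmaps: stable recovery of coordinates on manifolds that are only nearly isometric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho and Grimes proved that on a smooth manifold $M$, locally isometric to an open connected set $\Theta\subset\mathbb R^d$, the nullspace of a Hessian quadratic form $\mathcal H$ is spanned by the constants and the isometric coordinates. We extend their theorem to manifolds that are neither smooth nor flat.

Let $M=\psi(\Theta)$ with $\psi$ locally bi-Lipschitz, and let $\varepsilon$ be the root-mean-square of the strain $D\psi^TD\psi-I$. From $M$ alone we build a quadratic form $\mathcal Q$. When the strain vanishes, $\mathcal Q$ has the Donoho–Grimes nullspace. On a bounded John domain, its $d$ lowest nontrivial spectral values are $O(\varepsilon^2)$ and the next is bounded below. For small $\varepsilon$ the corresponding eigenfunctions give the coordinates, up to a rigid motion, with $H^1$ error $O(\varepsilon)$. No method has a better rate.

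The change of form is necessary. We show that $\mathcal H$ is stable when the strain is small in $W^{1,2}$, but can lose a coordinate when the strain tends to zero in every Hölder norm of exponent below one.

**Keywords:** Manifold Learning; Hessian Eigenmaps; Approximate Isometry; Hodge Laplacian; Spectral Gap; John Domains.

## 1 Introduction

Donoho and Grimes [1] showed that the parameters of a smooth, locally isometric data manifold can be read off from the nullspace of a quadratic form. This removed the convexity assumption of Isomap [2], but it kept the assumption of exact isometry. An arbitrarily small amount of intrinsic curvature destroys the $(d+1)$-dimensional nullspace, and their theorem then says nothing about the lowest eigenfunctions.

In this paper we ask only that the parametrization be bi-Lipschitz and close to an isometry *in mean square*. The metric may be discontinuous, and it may be far from Euclidean on a set of small volume. We assume nothing about curvature or reach. We prove that linear eigenproblems still recover the parameters, with an error of the best possible order.

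The Hessian is unsuited to this purpose because it differentiates the metric. Our form $\mathcal Q(f)$ instead measures the variance of $\nabla f$ in local orthonormal frames. The frames come from the Hodge energy of 1-forms, which makes sense for a merely measurable metric. On a flat patch of any shape, with a confining potential, the lowest eigenforms of this energy are $\varphi\,\mathrm d\theta_1,\dots,\varphi\,\mathrm d\theta_d$ for a single positive function $\varphi$. Our main technical step shows that this structure survives a mean-square perturbation of the metric.

Like the theorem of [1], our results concern the manifold itself, and not a random sample from it.

## 2 Notation and Motivation

Let $\Theta\subset\mathbb R^d$ be open and connected, and let $\psi$ be a locally bi-Lipschitz homeomorphism of $\Theta$ onto $M\subset\mathbb R^n$. The induced metric $g=D\psi^TD\psi$ exists almost everywhere. We write $|\cdot|$ for Euclidean and Frobenius norms. For bounded $\Theta$, the root-mean-square strain is

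$$\varepsilon=\Big(\frac1{|\Theta|}\int_\Theta|g-I|^2\,d\theta\Big)^{1/2}.$$

Strain arises, for example, when a measuring device responds unevenly to its parameters, or when a surface is assembled from noisy points.

Tangent spaces (almost everywhere), volume, $H^1_{loc}(M)$ and weak exterior derivatives are invariant under bi-Lipschitz changes of parameter [3]. They therefore depend on $M$ alone. We fix either orientation of $M$ and, as in [1], a probability measure $dm$ with positive density.

The *distortion* of a map $G:M\to\mathbb R^d$ is

$$W(G)=\min_\pm\int_M\operatorname{dist}^2(\mathrm dG,O_\pm)\,dm.$$

Here $O_+$ and $O_-$ are the orientation-preserving and orientation-reversing linear isometries $T_mM\to\mathbb R^d$. One sign must serve for all of $M$, so $W$ penalizes folding as well as stretching.

**Stable Recovery Problem:** *Given $M$, find by linear spectral computations a map $F:M\to\mathbb R^d$ such that $F\circ\psi$ is close to a rigid motion whenever $\varepsilon$ is small.*

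## 3 Hessian Eigenmaps

The form in [1] is $\mathcal H(f)=\int_M|H_f|^2dm$, with $H_f$ computed in orthonormal tangent coordinates. In such coordinates the metric is $I+O(|x|^2)$, so $H_f$ is the Riemannian Hessian. Theorem 1 of [1] states that if $\psi$ is smooth and $g\equiv I$, then the nullspace of $\mathcal H$ is $\operatorname{span}\{1,\theta_1,\dots,\theta_d\}$.

Two questions remain.

(Q1) How much strain does $\mathcal H$ tolerate?

(Q2) Does some quadratic form with the same nullspace solve the Stable Recovery Problem?

We answer (Q1) in Section 6 and (Q2) in Section 4. The assumptions are as follows.

(N1) *Bounded stretch.* Every point of $\Theta$ has a neighborhood on which
$$L^{-1}|\theta-\theta'|\le|\psi(\theta)-\psi(\theta')|\le L|\theta-\theta'|.$$
The constant $L$ need not be close to 1.

(N2) *Quantitative connectedness.* $\Theta$ is bounded, and every locally Lipschitz $w\in L^2(\Theta)$ satisfies
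$$\inf_c\int_\Theta|w-c|^2d\theta\le P\int_\Theta\operatorname{dist}(\theta,\partial\Theta)^2\,|\nabla w|^2d\theta.$$

(N3) *Density.* The density of $dm$ relative to normalized volume lies in $[1/L,L]$.

Condition (N2) holds on every bounded John domain ([4]; see also [5, Theorem 3.1]). These are the domains in which each point can be joined to a fixed center by a unit-speed curve $\gamma$ with $\operatorname{dist}(\gamma(t),\partial\Theta)\ge ct$. They include all bounded Lipschitz domains, with or without holes. By smooth approximation and truncation, (N2) implies the ordinary Poincaré inequality for all $w\in H^1_{loc}$ with $\nabla w\in L^2$.

## 4 The $\mathcal Q$-Functional

**Patches.** Let $\operatorname{dist}_M$ be the length distance on $M$. Let $\rho(m)$ be the infimum of the lengths of curves from $m$ that leave every compact subset of $M$. If $M$ is complete, put $\rho\equiv1$. Choose a maximal set of centers $z_i$ such that

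$$\operatorname{dist}_M(z_i,z_j)\ge\tfrac1{10}\min\{\rho(z_i),\rho(z_j)\}\qquad(i\ne j).$$

Put

$$r_i=\rho(z_i)/2,\qquad s_i=\big(1-\operatorname{dist}_M(z_i,\cdot)/r_i\big)_+,\qquad N_i^+=\{s_i>0\},\qquad N_i=\{s_i>\tfrac12\}.$$

By maximality, every point lies within $\rho(z_i)/10$ of some $z_i$. In particular the $N_i$ cover $M$.

**Frames.** Let $\delta$ be the weak codifferential, defined by $\int q\,\delta\alpha\,d\mathrm{vol}=\int\langle\mathrm dq,\alpha\rangle\,d\mathrm{vol}$ for compactly supported Lipschitz $q$. For 1-forms on $N_i^+$, set

$$\mathcal A_i(\alpha)=\int_{N_i^+}\Big(|\mathrm d\alpha|^2+|\delta\alpha|^2+\frac{|\alpha|^2}{r_i^2s_i^4}\Big)d\mathrm{vol}.\tag{1}$$

The domain consists of all forms for which this is finite. Relative to $L^2(\mathrm{vol})$ the spectrum is discrete, as we show in Appendix A.

Let $\alpha_1,\dots,\alpha_d$ be orthonormal eigenforms for the $d$ lowest eigenvalues. Change the sign of $\alpha_1$ if necessary, so that $\alpha_1\wedge\dots\wedge\alpha_d\ge0$ on at least half of $N_i$ by volume. At almost every $m\in N_i$, these forms define a linear map $T_mM\to\mathbb R^d$. The *frame* $O_i(m)$ is a nearest element of $O_+$ to this map, chosen measurably. Our results hold for all the choices allowed here.

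**The form.** For $f\in H^1_{loc}(M)$, define

$$\mathcal Q(f)=\sum_i\ \inf_{c\in\mathbb R^d}\int_{N_i}|O_i\nabla f-c|^2dm,\qquad\mathcal E(f)=\int_M|\nabla f|^2dm.\tag{2}$$

The patches have bounded overlap (Lemma 6). So $\mathcal Q$ is a bounded quadratic form on the Hilbert space of functions with $\mathcal E(f)<\infty$, taken modulo constants. Its min–max values on this space are

$$\lambda_k=\inf_{\dim S=k}\ \sup_{0\ne f\in S}\frac{\mathcal Q(f)}{\mathcal E(f)}.$$

If $\lambda_d<\lambda_{d+1}$, the min–max principle shows that $\lambda_1,\dots,\lambda_d$ are eigenvalues. We then call an $\mathcal E$-orthonormal system of corresponding eigenfunctions $F=(f_1,\dots,f_d)$ a *frame eigenmap*.

**Theorem 1** *Assume (N1).*

*(a) If $g=I$ almost everywhere, the nullspace of $\mathcal Q$ in $H^1_{loc}(M)$ is $\operatorname{span}\{1,\theta_1,\dots,\theta_d\}$.*

*Now let $g$ be arbitrary, and assume also (N2) and (N3). There is a constant $C=C(d,L,P)$ with the following properties.*

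*(b) $\lambda_d\le C\varepsilon^2$ and $\lambda_{d+1}\ge1/C$. In particular, a frame eigenmap exists if $\varepsilon<1/C$.*

*(c) Every frame eigenmap satisfies $W(F)\le C\lambda_d$.*

*(d) For every frame eigenmap there are $R\in O(d)$ and $\tau\in\mathbb R^d$ such that, in $L^2(dm)$,*

$$\|D(F\circ\psi)-R\|\le C\varepsilon,\qquad\|F\circ\psi-(R\theta+\tau)\|\le C\varepsilon\operatorname{diam}\Theta.\tag{3}$$

The proof occupies Appendix A. Part (a) gives the conclusion of [1] on the same class of domains, without smoothness. Part (c) contains a converse: if $\lambda_d=0$, then $\mathrm dF$ is almost everywhere an isometry of fixed orientation.

**Corollary 2** *Under (N1)–(N3), a frame eigenmap satisfies*

$$W(F)\le C\lambda_d\le C'\inf_\psi W(\psi^{-1}).$$

*The infimum is over all parametrizations of $M$, on all domains, that obey (N1) and (N2) with the given $L$ and $P$. The constants depend only on $d,L,P$.*

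To see this, note that neither $F$ nor $\lambda_d$ depends on $\psi$. The orthogonal matrix nearest to $g^{-1/2}$ is $I$, so $W(\psi^{-1})=\int|g^{-1/2}-I|^2dm$. This is comparable to $\varepsilon^2$. Now apply (b) and (c) to each $\psi$. □

## 5 Frame Eigenmaps

The construction amounts to the following procedure.

**Input:** the manifold $M$ and the measure $dm$.

**Output:** coordinates $F:M\to\mathbb R^d$ and the number $\lambda_d$.

**Procedure:**

- *Choose Patches.* Cover $M$ by balls whose radii are proportional to their distance from the boundary.
- *Obtain Frames.* On each patch, find the $d$ lowest eigenforms of (1) and round them pointwise to a frame.
- *Assemble the Form.* Add up the local variances in (2).
- *Solve the Global Eigenproblem.* Find the $d$ lowest eigenfunctions of $\mathcal Q$ relative to $\mathcal E$.

**Remarks.**

- *Tuning.* The procedure uses none of $L$, $P$, $\varepsilon$. The constants do not depend on the ambient dimension $n$.
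- *Alignment.* Multiplying $O_i$ by a constant rotation leaves (2) unchanged, so neighboring frames need not be aligned.
- *Choice of basis.* Orthonormality in $\mathcal E$ already fixes the scale and angles of the output. No reference neighborhood is needed.
- *Diagnostics.* By (c), $\lambda_d$ bounds the distortion of the output up to the constant $C$, even when $\varepsilon$ is unknown.

## 6 Comparison to Hessian Eigenmaps and Other Methods

For the original form, stability depends on a derivative of the strain. We regard $\mathcal H$ as a closed form on $L^2(dm)$, with domain $\{f\in L^2\cap H^2_{loc}:\mathcal H(f)<\infty\}$.

**Theorem 3** *(i) Assume (N1)–(N3), let $\psi$ be smooth, and put $\varepsilon_1=\|g-I\|_{W^{1,2}(\Theta)}$. There is $C=C(\Theta,L)$ such that the following holds for $\varepsilon_1<1/C$. The form $\mathcal H$ has $d+1$ eigenvalues in $[0,C\varepsilon_1^2]$, and the rest of its spectrum lies in $[1/C,\infty)$. Each $f$ in the span of these $d+1$ eigenfunctions is within $C\varepsilon_1\|f\|_{L^2}$ of an affine function of $\theta$ in $H^1$.*

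*(ii) Let $d\ge2$ and $\Theta=(-1,1)^d$, and let $dm$ be normalized volume. There are smooth embeddings $\psi_k$ with $g_k\to I$ in $C^{0,\beta}$ for all $\beta<1$ and in $W^{1,p}$ for all $p<2$, with the following property. For any fixed $K$, the span $V_k$ of the $K$ lowest eigenfunctions of $\mathcal H$ satisfies*

$$\liminf_{k\to\infty}\operatorname{dist}_{L^2}(\theta_1,V_k)>0.$$

The proof is in Appendix B. On the manifolds of (ii), the error of the frame eigenmap tends to zero by Theorem 1.

Later analyses of Hessian eigenmaps and tangent space alignment study the nullspace and perturbations of the discrete alignment matrix [6, 7]. Goldberg et al. [8] found failures of a different kind, caused by the normalization of the output. Error bounds for Isomap [9], and minimax rates for a variant of it [10], concern manifolds exactly isometric to a convex set. They proceed through accurate geodesic distances, which our hypothesis does not supply. Indeed, setting $g=I/4$ on a thin tube halves the distance between its ends, while $\varepsilon$ is arbitrarily small.

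The closest construction is the parallel vector field embedding of Lin et al. [11]. It obtains coordinates from nearly parallel vector fields, and is exact on manifolds isometric to connected open sets. Like vector diffusion maps [12] and parallel transport unfolding [13], it rests on the Levi-Civita connection, which involves derivatives of $g$. Jones, Maggioni and Schul [14] obtain local bi-Lipschitz charts from Laplacian eigenfunctions for Hölder metrics, and Kohli et al. [15] align charts of this kind. We know of no earlier spectral method with a guarantee like (3) under mean-square strain.

The rate in (3) is suggested by the rigidity theorem of Friesecke, James and Müller [16]. On a Lipschitz domain, their theorem implies (3) for any map with $W=O(\varepsilon^2)$, and hence for global near-minimizers of the nonconvex functional $W$. Our contribution is that linear eigenproblems produce such a map. We do not use their theorem, but we follow their passage from local to global estimates through a Whitney cover and a weighted Poincaré inequality.

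Two other ideas are borrowed. The use of a Poincaré inequality to make gradients nearly orthonormal is familiar from Cheeger and Colding [17]. Hodge theory for measurable metrics goes back to Teleman [3].

## 7 Examples

Creased sheets satisfying (N1), and $C^1$ isometric embeddings, have $g=I$ almost everywhere. Theorem 1(a) applies to them exactly.

For a curved example, triangulate a polyhedral Lipschitz domain, such as a rectangle with a rectangular hole. Let the simplices have diameter and inradius comparable to $h$. Let $\psi_0$ be a smooth isometric embedding of a neighborhood of $\overline\Theta$, such as a Swiss roll. Place the vertices at $\psi_0(\theta_l)+\xi_l$, where $|\xi_l|\le ch$, and let $\psi$ be the piecewise linear interpolant.

The Lipschitz constant of $\psi-\psi_0$ is $O(h+c)$. So for small $h$ and $c$, $\psi$ is a bi-Lipschitz embedding with a fixed constant. A geodesic arc of length $\ell$ has squared chord $\ell^2+O(\ell^4)$. Hence the edge vector $e$ between vertices $l$ and $l'$ satisfies

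$$e^T(g-I)e=O\big(h^4+h|\xi_l|+h|\xi_{l'}|\big).$$

These values determine $g$ on each simplex. Thus $\varepsilon=O(h^2+\bar\xi/h)$, where $\bar\xi$ is the root-mean-square of the $|\xi_l|$. By (3), the frame eigenmap of the polyhedron recovers the parameters to this accuracy.

The next examples show the limits of every method. By a *rule* we mean any assignment of a map $F_M:M\to\mathbb R^d$ to each manifold $M$, equipped with normalized volume. Its *error* at $\psi$ is the $L^2(\Theta)$ distance from $F_M\circ\psi$ to the rigid motions.

**Proposition 4** *(i) Let $\Theta$ be bounded and $L=2$. For small $t$, every rule has error at least $c(\Theta)t$ at some $\psi$ with $\varepsilon\le t$.*

*(ii) If the lower bound in (N1) is dropped, there is $c>0$ such that every rule has error at least $c$ at uniformly Lipschitz embeddings of the disc with arbitrarily small $\varepsilon$.*

*(iii) Let $\Theta$ be a planar Jordan domain. Suppose a rule returns a rigid motion whenever $M$ is a plane domain, and obeys the first bound in (3) on $\Theta$ for $L=2$ and small $\varepsilon$. Then $\Theta$ is a John domain.*

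*Proof.* If $T$ is a diffeomorphism of $\Theta$, then $\psi$ and $\psi\circ T$ have the same image. Suppose $\det DT\ge1/4$ and both errors are at most $e$. Then the triangle inequality puts $T$ within $3e$ of a rigid motion.

For (i), take $\psi=\mathrm{id}$ and $T=\mathrm{id}+tu$, with a fixed small nonzero $u\in C_c^\infty(\Theta;\mathbb R^d)$. The distance from $T$ to the affine maps is a positive multiple of $t$.

For (ii), use polar coordinates and take $g=dr^2+a(r)^2r^2d\omega^2$. Here $a$ is smooth with values in $[t,1]$, equals $t$ for $|r-\frac12|\le t$, and equals 1 for $|r-\frac12|\ge2t$. By Nash's theorem [18], a smooth embedding $\psi$ induces $g$. Let $T(r,\omega)=(r,\omega+b(r))$, where $b$ falls smoothly from $\pi$ to 0 within $|r-\frac12|\le t$, and $|b'|\le2/t$. Since $a|b'|\le2$, both $g$ and $T^*g$ are uniformly bounded. Both equal $I$ outside a set of area $O(t)$, so both have $\varepsilon=O(\sqrt t)$. Yet $T$ preserves area and stays a fixed distance from the rigid motions.

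For (iii), take $\psi=\mathrm{id}+tu$ with $u\in C_c^\infty(\mathbb R^2;\mathbb R^2)$. The hypotheses give $R_t\in O(2)$ with

$$\|I+tDu-R_t\|_{L^2}\le Ct\|Du+Du^T\|_{L^2}+O(t^2).$$

Along a sequence $t\to0$, the matrix $(R_t-I)/t$ tends to a skew matrix. This gives Korn's inequality

$$\inf_{S=-S^T}\|Du-S\|_{L^2}\le C\|Du+Du^T\|_{L^2}.$$

Such $u$ are dense in $H^1$ of a Jordan domain [19]. A bounded, finitely connected plane domain on which Korn's inequality holds is a John domain [20, Corollary 1.6]. □

## 8 Discussion

Theorem 1 replaces an exact nullspace by a spectral gap, and smooth isometry by small mean-square strain. By Proposition 4, the rate is optimal, a lower bound on stretch is needed, and among planar Jordan domains the John condition cannot be relaxed. By Theorem 3, the original form does not have this stability.

Two matters are left open. Our constant comes partly from a compactness argument and is not explicit. We also have not analyzed a discretization of (1) and (2) for scattered data. The polyhedral example assumes that the triangulation is given and that the eigenproblems on it are solved exactly.

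## A Appendix: Proof of Theorem 1

Identify $M$ with $\Theta$ through $\psi$, reflecting $\Theta$ if necessary so that the orientations agree. The columns of $g^{-1/2}$ form a positively oriented orthonormal basis. In this basis $\nabla f$ has coordinates

$$v=g^{-1/2}\partial f,$$

where $\partial f$ is the Euclidean gradient. Let $\boldsymbol\alpha$ be the matrix whose rows are the coefficients of $\alpha_1,\dots,\alpha_d$. Then $O_i$ becomes a matrix $U_i\in SO(d)$ nearest to $\boldsymbol\alpha g^{-1/2}$, and $O_i\nabla f=U_iv$.

The theorem rests on the following local estimate, which we prove last.

**Lemma 5** *Under (N1), for each $i$ there is a constant $R_i\in SO(d)$ with*

$$\int_{N_i}|U_i-R_i|^2d\theta\le C(d,L)\int_{N_i^+}|g-I|^2d\theta.$$

**Proof of (a).** If $g=I$ almost everywhere, then $U_i=R_i$. So $\mathcal Q(f)=0$ exactly when $\partial f$ is constant on each $N_i$. These open sets cover the connected set $\Theta$, so this holds exactly when $f$ is affine. □

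For the other parts, $\|\cdot\|$ denotes the $L^2(dm)$ norm and $\operatorname{Var}(w)=\inf_c\|w-c\|^2$. By (N1) and (N3), $dm$ is comparable to $d\theta/|\Theta|$. Constants depend only on $d,L,P$.

**Lemma 6** *Under (N1), the sets $N_i^+$ are relatively compact in $\Theta$, are locally finite, and have overlap at most $C(d,L)$. Under (N1)–(N3), every scalar or vector function $w\in L^2$ satisfies*

$$\operatorname{Var}(w)\le C\sum_i\inf_c\int_{N_i}|w-c|^2dm.\tag{A1}$$

**Proof of Lemma 6.** The map $\psi$ changes lengths by a factor of at most $L$. Hence $\rho/L\le\operatorname{dist}(\cdot,\partial\Theta)$, and $\operatorname{dist}(\cdot,\partial\Theta)\le L\rho$ unless $\Theta=\mathbb R^d$.

The function $\rho$ is 1-Lipschitz for $\operatorname{dist}_M$. So $x\in N_i^+$ implies

$$\tfrac23\rho(x)\le\rho(z_i)\le2\rho(x),\qquad|z_i-x|\le L\rho(x).$$

This gives relative compactness. Two centers whose patches contain $x$ are at Euclidean distance at least $\rho(x)/(15L)$. Otherwise the segment between them would lie in $\Theta$ and have length less than $\rho(x)/15$ in $M$, contrary to the choice of centers. A volume count gives bounded overlap. The same count for $x$ in a compact set gives local finiteness.

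Put $\chi_i=(2s_i-1)_+/\sum_j(2s_j-1)_+$. The denominator is at least $3/5$, so $|\partial\chi_i|\le C\rho^{-1}1_{N_i}$ almost everywhere. Let $c_i$ be the mean of $w$ on $N_i$, and put $\tilde w=\sum\chi_ic_i$. Then

$$\tilde w-w=\sum_i(c_i-w)\chi_i,\qquad\partial\tilde w=\sum_i(c_i-w)\,\partial\chi_i.$$

Thus $\|\tilde w-w\|^2+\|\rho\,\partial\tilde w\|^2$ is bounded by the right side of (A1). Apply (N2) to $\tilde w$. □

Lemmas 5 and 6 together give

$$\sum_i\int_{N_i}|U_i-R_i|^2dm\le C\varepsilon^2.\tag{A2}$$

Next we use the fact that the frames are rotations, even where they are inaccurate. Given $f_1,\dots,f_k$ of finite energy, let $J$ be the $k\times d$ matrix with rows $v_1^T,\dots,v_k^T$. Let $h$ be a 1-Lipschitz function of such matrices that is invariant under right multiplication by $SO(d)$. For any constant matrix $J_i$ we have $|h(J)-h(J_i)|\le|JU_i^T-J_i|$ on $N_i$. So (A1) gives

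$$\operatorname{Var}(h(J))\le C\sum_j\mathcal Q(f_j).\tag{A3}$$

In particular, let $\mathcal E(f)=1$ and let $t\in[0,1]$ be the mean of $|v|$. Then

$$\big\||v|-1\big\|^2=2(1-t)\le2(1-t^2)=2\operatorname{Var}(|v|)\le C\mathcal Q(f).\tag{A4}$$

This prevents a low eigenfunction from concentrating on the small set where the strain is large.

**Lemma 7** *Let $k\le d+1$, let $f_1,\dots,f_k$ be $\mathcal E$-orthonormal, and suppose $\mathcal Q\le\lambda\mathcal E$ on their span. Let $\sigma_1\ge\dots\ge\sigma_k\ge0$ be the eigenvalues of $(JJ^T)^{1/2}$. Then*

$$\int\sum_l(\sigma_l-1)^2dm\le C\lambda.$$

**Proof of Lemma 7.** By (A4), $\int(|J^Ta|-1)^2dm\le C\lambda$ for each unit vector $a\in\mathbb R^k$. Average over $a$. The expression $(\operatorname{Ave}_a(a^TSa)^2)^{1/2}$ is a norm on symmetric matrices $S$. Therefore, pointwise,

$$\operatorname{Ave}_a(|J^Ta|-1)^2\ge\frac{\operatorname{Ave}_a\big(a^T(JJ^T-I)a\big)^2}{(1+\sigma_1)^2}\ge c\,\frac{\sum_l(\sigma_l^2-1)^2}{(1+\sigma_1)^2}\ge c'\sum_l(\sigma_l-1)^2.$$

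The last step is clear if $\sigma_1\le2$. If $\sigma_1>2$, the term $l=1$ alone gives $(\sigma_1-1)^2$, which is then the largest of the $(\sigma_l-1)^2$. □

**Proof of (b).** For $f=a\cdot\theta$ we have

$$|U_iv-R_ia|\le|a|\big(|U_i-R_i|+C|g-I|\big),\qquad\mathcal E(f)\ge L^{-2}|a|^2.$$

By (A2) and bounded overlap, $\mathcal Q\le C\varepsilon^2\mathcal E$ on this $d$-dimensional space. Hence $\lambda_d\le C\varepsilon^2$.

If $k=d+1$ in Lemma 7, then $\sigma_{d+1}=0$ everywhere, because $J$ has only $d$ columns. So $1\le C\lambda$, and $\lambda_{d+1}\ge1/C$. □

**Proof of (c).** Let $J$ be the matrix of $F$, and put $h_\pm=\operatorname{dist}(J,O_\pm)$. Lemma 7 with $k=d$ gives

$$\|\min(h_+,h_-)\|^2=\|\operatorname{dist}(J,O(d))\|^2\le C\lambda_d.\tag{A5}$$

By (A3), $\operatorname{Var}(h_\pm)\le C\lambda_d$. The means $t_\pm$ of $h_\pm$ satisfy, pointwise,

$$\min(t_+,t_-)\le\min(h_+,h_-)+|h_+-t_+|+|h_--t_-|.$$

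So $t_\pm^2\le C\lambda_d$ for one of the two signs. For that sign, $\|h_\pm\|^2=t_\pm^2+\operatorname{Var}(h_\pm)\le C\lambda_d$. □

**Proof of (d).** Let $\mathcal E(f)=1$. For any $c\in\mathbb R^d$, on $N_i$ we have

$$|v-R_i^Tc|\le|U_iv-c|+|U_i-R_i|+2\big||v|-1\big|.$$

By (A1), (A2), (A4) and bounded overlap, $\operatorname{Var}(v)\le C(\mathcal Q(f)+\varepsilon^2)$.

Apply this to each $f_j$ and use (b). We obtain a constant matrix $\bar J$ with $\|J-\bar J\|\le C\varepsilon$. By (A5) and (b), $\bar J$ is within $C\varepsilon$ of some $R\in O(d)$. Finally,

$$D(F\circ\psi)-R=(J-R)g^{1/2}+R(g^{1/2}-I).$$

This proves the first bound in (3). The second follows from the Poincaré inequality. □

It remains to prove Lemma 5. From here on, constants depend only on $d$ and $L$.

Translate, and dilate $\Theta$ and $M$ by the same factor, so that $z_i=0$ and $r_i=1$. This preserves the frames and the inequality to be proved. Write

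$$s=s_i,\qquad B=\{s>0\},\qquad\eta=s^2,\qquad e=\|g-I\|_{L^2(B)}.$$

Outside $B$, set $s=0$ and $g=I$. Then $s$ lies in the class $\mathcal S$ of $L$-Lipschitz functions $\mathbb R^d\to[0,1]$ with the following two properties:

- $s(0)=1$;
- each $x$ with $s(x)>0$ is joined to 0 by a curve of Euclidean length at most $L$ on which $s\ge s(x)/2$.

Indeed, any curve from 0 to $x$ of length less than $\operatorname{dist}_M(0,x)+s(x)/2$ in $M$ will do. For $s\in\mathcal S$, the set $B$ is connected and lies in the ball of radius $L$. By the Arzelà–Ascoli theorem, applied to both the functions and the curves, $\mathcal S$ is compact under uniform convergence.

We now allow any $s\in\mathcal S$ and any measurable metric $g$ with eigenvalues in $[L^{-2},L^2]$. Write $\langle\cdot,\cdot\rangle_g$ and $\langle\cdot,\cdot\rangle_0$ for the $L^2(B)$ inner products of the metrics $g$ and $I$, and now let $\|\cdot\|$ be the norm of the first. For forms of any degree,

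$$|\langle a,b\rangle_g-\langle a,b\rangle_0|\le C\int_B|g-I|\,|a|\,|b|\,d\theta.\tag{A6}$$

Let $X(g,s)$ be the Hilbert space of 1-forms with squared norm

$$\mathcal A(\alpha)=\|\mathrm d\alpha\|^2+\|\delta\alpha\|^2+\|\alpha/\eta\|^2.$$

Let $Z$ be the Hilbert space of $q\in H^1_{loc}(B)$ with squared norm $\|q\|_Z^2=\|q\|^2+\|\eta\,\mathrm dq\|^2$. The cutoffs $\chi_t=\min\{1,(s/t-1)_+\}$ satisfy $\eta|\partial\chi_t|\le4Lt$. By the product rule, compactly supported elements are therefore dense in both spaces.

Given a bounded linear functional $\Lambda$ on $Z$, the Riesz theorem provides $u\in Z$ with

$$\langle u,q\rangle_g+\langle\eta^2\mathrm du,\mathrm dq\rangle_g=\Lambda(q)\quad(q\in Z),\qquad\|u\|_Z=\|\Lambda\|.\tag{A7}$$

Since $\mathrm d(\eta^2\mathrm du)=2\eta\,\mathrm d\eta\wedge\mathrm du$, the form $\omega=\eta^2\mathrm du$ satisfies

$$\|\omega/\eta\|+\|\mathrm d\omega\|\le C\|\Lambda\|.\tag{A8}$$

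For example, take $\Lambda=\langle h,\cdot\rangle_g$ with $h\in C_c^\infty(B)$. Then $\delta\omega=h-u$, so $\omega\in X(g,s)$. If $\omega=0$, then $h=u$ is constant and hence zero. Thus $X(g,s)$ is infinite-dimensional.

**Lemma 8** *Suppose $g_k\to g$ almost everywhere and $s_k\to s$ uniformly. If $\alpha_k\in X(g_k,s_k)$ have bounded energies $\mathcal A_k(\alpha_k)$, then a subsequence, extended by zero, converges in $L^2(\mathbb R^d)$ to some $\alpha\in X(g,s)$. Along this subsequence, $\mathcal A(\alpha)\le\liminf\mathcal A_k(\alpha_k)$.*

**Proof of Lemma 8.** Pass to a weak $L^2$ limit $\alpha$. Put $G_k=\sqrt{\det g_k}\,g_k^{-1}$, and define $G$ likewise. By dominated convergence, $G_k\alpha_k\rightharpoonup G\alpha$.

On compact subsets of $B$, both $\operatorname{curl}\alpha_k$ and $\operatorname{div}(G_k\alpha_k)=-\sqrt{\det g_k}\,\delta_k\alpha_k$ are bounded in $L^2$ for large $k$. The div–curl lemma [21] states that under these conditions $G_k\alpha_k\cdot\alpha_k\to G\alpha\cdot\alpha$ as distributions on $B$. Expanding the product gives

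$$\int\chi\,G_k(\alpha_k-\alpha)\cdot(\alpha_k-\alpha)\,d\theta\to0\qquad(\chi\in C_c^\infty(B)).$$

So the convergence is strong on compact subsets of $B$. For fixed $t>0$ and large $k$, the potential term gives $\int_{\{s\le t\}}|\alpha_k|^2\le Ct^4\mathcal A_k(\alpha_k)$. Hence the convergence is strong on $\mathbb R^d$, and $\alpha=0$ outside $B$.

Finally, $\mathrm d\alpha_k\rightharpoonup\mathrm d\alpha$ and $\delta_k\alpha_k\rightharpoonup\delta\alpha$ on compact subsets of $B$. There the coefficients of $\mathcal A_k$ converge boundedly almost everywhere. Weak lower semicontinuity and exhaustion of $B$ give the energy bound. □

For a constant sequence $(g,s)$, Lemma 8 says that $X(g,s)$ embeds compactly in $L^2$. So $\mathcal A$ has eigenvalues $\nu_1\le\nu_2\le\dots\to\infty$, and its eigenforms are complete in $X(g,s)$.

**Lemma 9** *For $g=I$, the lowest eigenvalue $\mu=\mu(s)$ is at most $C$ and is upper semicontinuous on $\mathcal S$. Its eigenspace is spanned by $\varphi\,\mathrm d\theta_1,\dots,\varphi\,\mathrm d\theta_d$, where $\varphi\in C^2(B)$ is positive, $\int\varphi^2d\theta=1$, and $-\Delta\varphi+\eta^{-2}\varphi=\mu\varphi$. Moreover,*

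$$\varphi/\eta+|\partial\varphi|+\eta|\partial^2\varphi|\le C\ \text{ on }B,\qquad\varphi\ge1/C\ \text{ on }\{s>\tfrac12\}.\tag{A9}$$

**Proof of Lemma 9.** For compactly supported $\alpha=\sum a_j\mathrm d\theta_j$, Plancherel's identity gives

$$\mathcal A(\alpha)=\sum_j\int\big(|\partial a_j|^2+\eta^{-2}a_j^2\big)d\theta.$$

By density this holds on all of $X(I,s)$. The problem thus splits into $d$ copies of a scalar problem. If $\varphi$ minimizes the scalar Rayleigh quotient, so does $|\varphi|$. Harnack's inequality on the connected set $B$ then shows that the ground state has one sign and is unique up to a scalar.

A fixed test function in the ball of radius $1/(2L)$ gives $\mu\le C$. Testing with compactly supported near-minimizers gives upper semicontinuity.

For decay we use Agmon's method [22]. Put $N=d+2$ and $h=(s+t)^{-N}$ with $t>0$. Test the equation with $h^2\varphi$, and use

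$$\partial\varphi\cdot\partial(h^2\varphi)=|\partial(h\varphi)|^2-|\partial h|^2\varphi^2,\qquad|\partial h|\le NLh/s.$$

The result is

$$\int_B\big(s^{-4}-\mu-N^2L^2s^{-2}\big)h^2\varphi^2\,d\theta\le0.$$

The bracket is at least 1 where $s\le s_0(d,L)$. Elsewhere both the bracket and $h$ are bounded. Letting $t\to0$ gives $\int s^{-2N}\varphi^2\le C$.

Fix $x\in B$, and consider the ball of radius $\ell=\eta(x)/(2L)$ about $x$. On it, $s(x)/2\le s\le3s(x)/2$. After rescaling to the unit ball, the coefficient $\ell^2(s^{-4}-\mu)$ has bounded supremum and Lipschitz norms. Local boundedness and interior Schauder estimates [23] therefore give, at $x$,

$$\varphi+\ell|\partial\varphi|+\ell^2|\partial^2\varphi|\le C\ell^{-d/2}s(x)^N\le C\eta(x).$$

This is the upper bound in (A9).

For the lower bound, note that $\int_{\{s<t\}}\varphi^2\le\mu t^4$. So there are $t_0(d,L)\in(0,\frac12)$ and a point $x_0$ with $s(x_0)\ge t_0$ and $\varphi(x_0)\ge1/C$. Any point of $\{s>\frac12\}$ is joined to $x_0$, through 0, by a curve of length at most $2L$ in $\{s\ge t_0/2\}$. Apply Harnack's inequality along this curve. □

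**Lemma 10** *There are $e_0,\kappa>0$, depending only on $d$ and $L$, such that $e\le e_0$ implies $\nu_{d+1}\ge\mu(s)+\kappa$.*

**Proof of Lemma 10.** Otherwise there are pairs $(g_k,s_k)$ with $e_k\to0$ and $\nu_{d+1}(g_k,s_k)\le\mu(s_k)+1/k$. Set $g_k=I$ outside $\{s_k>0\}$. Along a subsequence, $g_k\to I$ almost everywhere and $s_k\to s\in\mathcal S$.

By Lemma 8, the first $d+1$ eigenforms converge along a further subsequence to an orthonormal family in $X(I,s)$. By upper semicontinuity of $\mu$, each limit has energy at most $\mu(s)$. All of them therefore lie in the lowest eigenspace. But that space has dimension $d$. □

Compactness gives the gap but no rate. The flat eigenforms need not belong to $X(g,s)$, because $g$ is only measurable. We obtain the rate by correcting them.

**Lemma 11** *Let $\beta=\varphi\,\mathrm d\theta_j$. There is $\tilde\beta\in X(g,s)$ with $\|\tilde\beta-\beta\|\le Ce$ and*

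$$|\mathcal A(\tilde\beta,\gamma)-\mu\langle\tilde\beta,\gamma\rangle_g|\le Ce\,\mathcal A(\gamma)^{1/2}\qquad(\gamma\in X(g,s)).\tag{A10}$$

**Proof of Lemma 11.** Let $p=-\partial_j\varphi$, the Euclidean codifferential of $\beta$. By (A9), the quantities $\beta/\eta$, $\mathrm d\beta$, $p$ and $\eta\,\mathrm dp$ are bounded. Put

$$\Lambda(q)=\langle p,q\rangle_g-\langle\beta,\mathrm dq\rangle_g.$$

The Euclidean version of this expression vanishes for compactly supported $q$, and hence on all of $Z$. So (A6) gives $\|\Lambda\|\le Ce$.

Take $u$ from (A7), and set $\tilde\beta=\beta+\eta^2\mathrm du$. Equation (A7) says that $\delta\tilde\beta=p-u$. Together with (A8), this gives $\tilde\beta\in X(g,s)$ and

$$\|(\tilde\beta-\beta)/\eta\|+\|\mathrm d\tilde\beta-\mathrm d\beta\|+\|\delta\tilde\beta-p\|\le Ce.$$

In particular $\|\tilde\beta-\beta\|\le Ce$, since $\eta\le1$.

By density it suffices to prove (A10) for compactly supported $\gamma$. For such $\gamma$ we have $\langle p,\delta\gamma\rangle_g=\langle\mathrm dp,\gamma\rangle_g$. Write $\approx$ for equality up to $Ce\,\mathcal A(\gamma)^{1/2}$. Then

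$$\begin{aligned}
\mathcal A(\tilde\beta,\gamma)&\approx\langle\mathrm d\beta,\mathrm d\gamma\rangle_g+\langle\eta\,\mathrm dp,\gamma/\eta\rangle_g+\langle\beta/\eta,\gamma/\eta\rangle_g\\
&\approx\langle\mathrm d\beta,\mathrm d\gamma\rangle_0+\langle\mathrm dp,\gamma\rangle_0+\langle\eta^{-2}\beta,\gamma\rangle_0\\
&=\langle(-\Delta\varphi+\eta^{-2}\varphi)\,\mathrm d\theta_j,\gamma\rangle_0\\
&=\mu\langle\beta,\gamma\rangle_0\approx\mu\langle\tilde\beta,\gamma\rangle_g.
\end{aligned}$$

The second and last steps use (A6). □

**Proof of Lemma 5.** The left side of the inequality is at most $4d|B|\le C$. So we may assume that $e$ is smaller than any fixed constant depending on $d$ and $L$.

Let $\gamma$ be the component of $\tilde\beta$ orthogonal to $\alpha_1,\dots,\alpha_d$. Then $\mathcal A(\tilde\beta,\gamma)=\mathcal A(\gamma)$. By Lemma 10,

$$\langle\tilde\beta,\gamma\rangle_g=\|\gamma\|^2\le\mathcal A(\gamma)/(\mu+\kappa).$$

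So (A10) gives $\frac{\kappa}{\mu+\kappa}\mathcal A(\gamma)\le Ce\,\mathcal A(\gamma)^{1/2}$, and hence $\|\gamma\|\le Ce$. There is therefore a constant matrix $T$ with

$$\varphi\,\mathrm d\theta_j=\sum_{k=1}^dT_{jk}\alpha_k+O(e)\quad\text{in }L^2(B).$$

By (A6), the Gram matrix of the forms on the left is $I+O(e)$. Thus $TT^T=I+O(e)$, and $T=R^T+O(e)$ for some $R\in O(d)$. It follows that

$$\|\boldsymbol\alpha-\varphi R\|_{L^2(B)}\le Ce.\tag{A11}$$

Suppose $\det R=-1$. Wherever $\det\boldsymbol\alpha\ge0$, the segment from $\varphi R$ to $\boldsymbol\alpha$ contains a singular matrix, so $|\boldsymbol\alpha-\varphi R|\ge\varphi$. By our sign convention, this happens on at least half of $N_i$ by volume. Since $N_i$ contains the ball of radius $1/(2L)$, this contradicts (A9) and (A11) for small $e$. So $R\in SO(d)$.

A rotation nearest to $\boldsymbol\alpha g^{-1/2}$ is also nearest to every positive multiple of that matrix. Hence on $N_i$, by (A9),

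$$|U_i-R|\le2\,|\varphi^{-1}\boldsymbol\alpha g^{-1/2}-R|\le C\big(|\boldsymbol\alpha-\varphi R|+|g-I|\big).$$

Square, integrate and use (A11). This proves Lemma 5, and with it Theorem 1. □

## B Appendix: Proof of Theorem 3

**Proof of (i).** Here constants depend on $\Theta$ and $L$, and $\|\cdot\|$ is the $L^2(dm)$ norm. The Christoffel symbols are bounded by $C|\partial g|$. So every affine function $a$ satisfies

$$\mathcal H(a)\le C\varepsilon_1^2\|a\|^2.\tag{B1}$$

Let $f$ lie in the domain of $\mathcal H$, and put $Y=\nabla f$. We have $|\nabla|Y|_g|\le|H_f|$. By the Poincaré inequality, $Y\in L^2$ and

$$\big\||Y|_g-t\big\|\le C\mathcal H(f)^{1/2},$$

where $t\le C\|\partial f\|$ is the mean of $|Y|_g$.

Let $\tilde Y$ be the pointwise projection of $Y$ onto the ball of radius $t$ in the tangent space. This projection is 1-Lipschitz and commutes with parallel transport, so $|\nabla\tilde Y|\le|H_f|$. The coordinate derivatives of $\tilde Y$ are therefore at most $C(|H_f|+t|\partial g|)$. Apply the Poincaré inequality to the coordinates of $\tilde Y$, and use

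$$\partial f=\tilde Y+(g-I)\tilde Y+g(Y-\tilde Y).$$

This puts $\partial f$ within $C(\mathcal H(f)^{1/2}+t\varepsilon_1)$ of a constant vector. One more use of the Poincaré inequality gives an affine $a$ with

$$\|f-a\|_{H^1}\le C\big(\mathcal H(f)^{1/2}+\varepsilon_1\|\partial f\|\big).$$

Since $\|\partial a\|\le C\|a\|$, we have $\|\partial f\|\le C(\|f-a\|_{H^1}+\|f\|)$. For small $\varepsilon_1$ the first of these terms can be absorbed, leaving

$$\|f-a\|_{H^1}\le C\big(\mathcal H(f)^{1/2}+\varepsilon_1\|f\|\big).\tag{B2}$$

If $f$ is orthogonal to the affine functions, then $\|f\|\le\|f-a\|$, and (B2) gives $\mathcal H(f)\ge\|f\|^2/C$. With (B1), the min–max principle yields the statements about the spectrum. The approximation statement then follows from (B2). □

**Proof of (ii).** Write $x=\theta_1$ and fix a nonzero $b\in C_c^\infty(0,1)$. For large $k$, put $A=\log k$ and $\ell=(\log A)/(kA^2)$. Define

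$$a_k(x)=1+A\ell\sum_{i=1}^kb\Big(\frac{x+i/k}{\ell}\Big),\qquad g_k=\operatorname{diag}\big(1,a_k(x)^2,1,\dots,1\big).$$

By Nash's theorem [18], $g_k$ is induced by a smooth embedding. For large $k$ this embedding obeys (N1) with $L=2$.

The bumps have disjoint supports in $(-1,0)$. For $\beta<1$ and $p<2$,

$$\|a_k-1\|_{C^{0,\beta}}\le CA\ell^{1-\beta}\to0,\qquad\int|a_k'|^p=C_pA^{p-2}\log A\to0.$$

This gives the stated convergence of $g_k$. On the other hand, $\int_I|a_k'|^2\to\infty$, uniformly over intervals $I\subset[-1,0]$ of any fixed length.

Each $g_k$ is smooth on the closed cube. So the domain of $\mathcal H$ is $H^2(\Theta)$, and its spectrum is discrete. Test functions supported in $\{x>0\}$ show that the $K$ lowest eigenvalues stay bounded as $k\to\infty$.

Let $f_k$ be the orthogonal projection of $\theta_1$ onto $V_k$. Then $\|f_k\|$ and $\mathcal H(f_k)$ are bounded. In particular, the following two coordinate entries of the Hessian are bounded in $L^2$:

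$$\partial_1^2f_k\qquad\text{and}\qquad\partial_2^2f_k+a_ka_k'\,\partial_1f_k.$$

Fix $\chi\in C_c^\infty((-1,1)^{d-1})$ with integral 1, and put $u_k(x)=\int f_k\chi\,d\theta_2\cdots d\theta_d$. By the first entry, $u_k$ is bounded in $H^2(-1,1)$, so the $u_k'$ are equicontinuous.

Integrate the second entry against $\chi$ and move $\partial_2^2$ onto $\chi$. This shows that $a_k'u_k'$ is bounded in $L^2(-1,1)$. Since $\int_I|a_k'|^2\to\infty$, equicontinuity forces $u_k'\to0$ uniformly on $[-1,0]$.

Take $\zeta\in C_c^\infty(-1,0)$ with integral 1, and put $\Phi=-\zeta'(x)\chi$. Then

$$\int\Phi f_k\,d\theta=\int\zeta u_k'\,dx\to0,\qquad\text{whereas}\qquad\int\Phi\,\theta_1\,d\theta=1.$$

Hence $\liminf\|\theta_1-f_k\|_{L^2(\Theta)}\ge1/\|\Phi\|_{L^2(\Theta)}$. □
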